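# Sequential optimality conditions in convex programming beyond reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper, convex and lower semicontinuous function which attains its infimum on a Banach space $X$. Boţ, Csetnek and Wanka characterized the minimizers of $f$, without any constraint qualification, by sequences of subgradients of an arbitrary perturbation function. Their proof needs $X$ to be reflexive. We replace reflexivity by conditions on $f$ that are necessary and sufficient for the characterization to hold for every perturbation function. For weak* convergence, and $X$ weakly compactly generated or, more generally, with Efremov's property, the condition is $X^{**}=X+\mathbb R_+\operatorname{dom}(f^{**})$. For norm convergence, and $X$ arbitrary, it is the vanishing of an explicit constant $\mu(f)$. We also determine the closed convex subsets of a separable Banach space on which the weak* sequential Lagrange multiplier rule holds for all continuous convex objectives and all descriptions by continuous cone-convex constraints.

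**Key Words.** convex programming, perturbation function, sequential optimality conditions, nonreflexive Banach space, biconjugate function

**AMS subject classification.** 90C25, 90C46, 49J52, 46B10

## 1 Introduction

We study the problem

$$(P)\qquad \inf_{x\in X}f(x),$$

where $X$ is a real Banach space and $f:X\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous. A *perturbation function* of $f$ is a proper, convex and lower semicontinuous function $\phi:X\times Y\to\overline{\mathbb R}$, with $Y$ a Banach space, such that $\phi(\cdot,0)=f$. Under a constraint qualification, $a$ solves $(P)$ if and only if $(0,y^*)\in\partial\phi(a,0)$ for some $y^*\in Y^*$. In general no such multiplier exists.

Limiting formulae that avoid this difficulty are due to Hiriart-Urruty and Phelps [9], Attouch, Baillon and Théra [2], Penot [14], Thibault [17], and Jeyakumar and Wu [10], among others. Boţ, Csetnek and Wanka [4] gave a condition for general perturbation functions. It asks for sequences satisfying

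$$\begin{cases}(x_n^*,y_n^*)\in\partial\phi(x_n,y_n),\quad x_n\to a,\quad y_n\to0,\quad x_n^*\xrightarrow{\omega^*}0,\\ \phi(x_n,y_n)-\langle y_n^*,y_n\rangle\to\phi(a,0).\end{cases}\tag{1}$$

We call such sequences a *certificate* for $\phi$ at $a\in\operatorname{dom}(f)$. The certificate is *strong* if $\|x_n^*\|\to0$. A point with a certificate always solves $(P)$. Theorem 3.3 of [4] states that, conversely, every solution has a strong certificate. Theorem 3.2 there is the same assertion for $\varepsilon$-subgradients.

The preprint [4] formulates these theorems for all Banach spaces. Its proof identifies the weak* closure and the norm closure of a convex subset of $X^*\times\mathbb R$, and this requires reflexivity. For nonreflexive $X$ both the norm version and the weak* version can fail (Remark 3.6 and Example 3.7 below). The result to be improved is therefore the one for reflexive $X$.

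Outside reflexive spaces the known general formulae use nets, which may be unbounded ([14], [17], [18]). Norm convergent sequences can be obtained from uniform lower semicontinuity conditions on the perturbed data (see [11]). For a given pair of convex functions, Correa, Hantoute and López [6, Theorem 5] show that a sequential sum rule is equivalent to the additivity of the closures in the bidual. On the negative side, Ostrovskii ([12], [13]) proved that the dual of every nonreflexive space contains convex sets whose weak* closure is not reached by bounded nets.

Our aim is to determine exactly those $f$ for which the theorem of [4] holds for **every** perturbation function. Assume that $(P)$ has a solution $a$.

- Let $X$ have Efremov's property (E), as all reflexive and all separable spaces do. Every perturbation function has a certificate at $a$ if and only if
$$(Q)\qquad X^{**}=X+\mathbb R_+\operatorname{dom}(f^{**}).$$
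In that case we compute the best bound $\mu(f)$ for $\limsup\|x_n^*\|$ that is independent of $\phi$ (Theorem 3.5).
- Let $X$ be any Banach space. Every perturbation function has a strong certificate at $a$ if and only if $\mu(f)=0$ (Theorem 3.4).

Both conditions hold automatically when $X$ is reflexive. Neither involves $\phi$ or $Y$, and neither implies the existence of a multiplier. To our knowledge both characterizations are new.

Section 2 collects the tools and Section 3 contains the main results. In Section 4 we give simple sufficient conditions and treat composite and cone constrained problems.

## 2 Preliminaries

We write $B_X$ for the closed unit ball of $X$, regard $X$ as a subspace of $X^{**}$, and denote by $\pi:X^{**}\to X^{**}/X$ the quotient map. The indicator function of a set $S$ is $\delta_S$, and $t_+=\max\{t,0\}$.

The biconjugate $f^{**}$ is always taken on $X^{**}$:
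$$f^{**}(z)=\sup_{x^*\in X^*}\{\langle z,x^*\rangle-f^*(x^*)\}.$$
It is convex and weak* lower semicontinuous, and it agrees with $f$ on $X$. For $\varepsilon\ge0$, the relation $x^*\in\partial_\varepsilon f(x)$ means $f(x)+f^*(x^*)\le\langle x^*,x\rangle+\varepsilon$.

The space $X$ has *property* (E) if every point in the weak* closure of a bounded convex set $H\subseteq X^*$ is the weak* limit of a sequence in $H$ (see [15]). Weakly compactly generated spaces have this property, because their dual balls are Eberlein compact [1]. They include all reflexive and all separable spaces.

We use three standard facts.

*Sum rule* ([18, Theorem 2.8.7]). Let $h_1,h_2$ be proper and convex, with $h_2$ finite and continuous at a point of $\operatorname{dom}(h_1)$. Then $(h_1+h_2)^*$ is the infimal convolution of $h_1^*$ and $h_2^*$, and $\partial_\varepsilon(h_1+h_2)\subseteq\partial_\varepsilon h_1+\partial_\varepsilon h_2$ for all $\varepsilon\ge0$.

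*Theorem of the alternative* ([8]). If $h_1,h_2$ are real valued and convex on a convex set and $\max\{h_1,h_2\}\ge0$ there, then $(1-\lambda)h_1+\lambda h_2\ge0$ there for some $\lambda\in[0,1]$.

*Sandwich theorem* (see [16]). If a real valued sublinear function $\sigma$ majorizes a concave function on a nonempty convex set, then so does some linear functional $\ell\le\sigma$.

Finally, we recall the following result.

**Theorem 2.1** (Brøndsted-Rockafellar [5]). *Let $h$ be proper, convex and lower semicontinuous on a Banach space, let $\varepsilon>0$ and $u^*\in\partial_\varepsilon h(u)$. Then there exist $w$ and $w^*\in\partial h(w)$ with $\|w-u\|\le\sqrt\varepsilon$ and $\|w^*-u^*\|\le\sqrt\varepsilon$.*

## 3 Sequential optimality conditions

Throughout this section $f$ is proper, convex and lower semicontinuous on the Banach space $X$. The certificates we construct will satisfy, in addition to (1),

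$$\|y_n^*\|\,\|y_n\|\to0\quad\text{and}\quad\phi(x_n,y_n)\to f(a).\tag{2}$$

Product conditions of this kind go back to [14].

We begin with a single perturbation function. For $M=0$ the next lemma is the usual penalization argument under uniform lower semicontinuity. For $M>0$ it is analogous to Dixmier's description of norming subspaces [7].

**Lemma 3.1** *Let $\phi$ be a perturbation function of $f$, let $a\in\operatorname{dom}(f)$ and $M\ge0$. Consider the statements:*

*(a) $\phi$ has a certificate at $a$ with $\limsup\|x_n^*\|\le M$;*

*(b) for every bounded sequence $(e_j)$ in $X$, every sequence $w_j\to0$ in $Y$ and every $x\in X$,*
$$\liminf_j\phi(e_j,w_j)\ge f(a)-M\limsup_j\|e_j-x\|.\tag{3}$$

*Then (a) implies (b). If $M=0$ or $X$ has property (E), then (b) implies (a), with a certificate that satisfies (2).*

**Proof.** $(a)\Rightarrow(b)$ We have $(x_n^*,y_n^*)\in\partial_{\varepsilon_n}\phi(a,0)$, where
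$$\varepsilon_n=f(a)-\phi(x_n,y_n)+\langle x_n^*,x_n-a\rangle+\langle y_n^*,y_n\rangle\to0.\tag{4}$$
Consequently
$$\phi(e_j,w_j)\ge f(a)+\langle x_n^*,x-a\rangle-\|x_n^*\|\,\|e_j-x\|+\langle y_n^*,w_j\rangle-\varepsilon_n.$$
Letting first $j$ and then $n$ tend to infinity gives (3).

$(b)\Rightarrow(a)$ *Step 1.* Fix $\varepsilon>0$ and a finite dimensional subspace $L\subseteq X$. Put
$$g_j(x,y)=M\operatorname{dist}(x-a,L)+\delta_{a+B_X}(x)+j\|y\|.$$
We claim that $\phi+g_j\ge f(a)-\varepsilon$ for some $j$.

If not, choose $(e_j,w_j)$ with $(\phi+g_j)(e_j,w_j)<f(a)-\varepsilon$. The sequence $(e_j)$ is bounded and $\phi$ has a continuous affine minorant, so $w_j\to0$. Let $l_j\in L$ be a nearest point to $e_j-a$. Along a subsequence, $l_j\to l$ and $\|e_j-a-l_j\|\to d$. This subsequence satisfies $\|e_j-(a+l)\|\to d$ and $\liminf\phi(e_j,w_j)\le f(a)-\varepsilon-Md$, contrary to (3).

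Thus $0\in\partial_\varepsilon(\phi+g_j)(a,0)$ for some $j$. The three summands of $g_j$ are continuous at $(a,0)$. The $\varepsilon$-subdifferentials at $a$ of the first two are $L^\perp\cap MB_{X^*}$ and $\varepsilon B_{X^*}$. The sum rule therefore yields
$$(u^*,v^*)\in\partial_\varepsilon\phi(a,0)\quad\text{with}\quad\operatorname{dist}(u^*,L^\perp\cap MB_{X^*})\le\varepsilon.\tag{5}$$

*Step 2.* We find $0<\varepsilon_n\to0$ and $(u_n^*,v_n^*)\in\partial_{\varepsilon_n}\phi(a,0)$ with $u_n^*\xrightarrow{\omega^*}0$ and $\|u_n^*\|\le M+\varepsilon_n$. If $M=0$ or $X=\{0\}$, this follows at once from (5).

Otherwise take $b\in X$ and $b^*\in X^*$ with $\|b\|=1/2$ and $\langle b^*,b\rangle=1$. Let $H$ consist of all $u^*+\varepsilon b^*$ such that
$$0<\varepsilon\le1,\quad\|u^*\|\le M+\varepsilon,\quad\langle u^*,b\rangle\ge-\varepsilon/2,\quad(u^*,v^*)\in\partial_\varepsilon\phi(a,0)\text{ for some }v^*.$$
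These conditions are jointly convex in $(u^*,v^*,\varepsilon)$, so $H$ is convex. It is also bounded. Applying (5) to small $\varepsilon$ and to arbitrary $L\ni b$ shows that $0$ lies in the weak* closure of $H$.

By (E), some sequence $u_n^*+\varepsilon_nb^*$ in $H$ is weak* null. Its values at $b$ are at least $\varepsilon_n/2$. Hence $\varepsilon_n\to0$ and $u_n^*\xrightarrow{\omega^*}0$.

*Step 3.* Put $c_n=1+\|v_n^*\|$ and apply Theorem 2.1 in the norm $(\|x\|^2+c_n^2\|y\|^2)^{1/2}$. We obtain $(x_n^*,y_n^*)\in\partial\phi(x_n,y_n)$ such that each of
$$\|x_n-a\|,\qquad c_n\|y_n\|,\qquad\|x_n^*-u_n^*\|,\qquad c_n^{-1}\|y_n^*-v_n^*\|$$
is at most $\sqrt{\varepsilon_n}$. In particular $\|y_n^*\|\,\|y_n\|\le\sqrt{\varepsilon_n}+\varepsilon_n$. The inequality
$$\phi(x_n,y_n)\le f(a)+\langle x_n^*,x_n-a\rangle+\langle y_n^*,y_n\rangle$$
and lower semicontinuity give $\phi(x_n,y_n)\to f(a)$. $\square$

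In any certificate $(x_n^*)$ is bounded, by the uniform boundedness principle. Taking $e_j=x$ and $w_j=0$ in (3) recovers the fact that a point with a certificate solves $(P)$.

Next we determine how small a perturbation function of $f$ can be along a given sequence. For a bounded sequence $e=(e_j)$ in $X$ put
$$\sigma_e(x^*)=\limsup_j\langle x^*,e_j\rangle,\qquad C(e)=\{p\in X^{**}:p\le\sigma_e\text{ on }X^*\}.$$
The set $C(e)$ contains the weak* cluster points of $e$, so it is nonempty. Its elements satisfy
$$\|\pi p\|\le\|p-x\|\le\limsup_j\|e_j-x\|\quad\text{for all }x\in X.\tag{6}$$
Letting $y^*\to-\infty$, one also sees that
$$\inf_{y^*\in\mathbb R}\ \sup_j\big(\langle x^*,e_j\rangle+y^*/j\big)=\sigma_e(x^*).\tag{7}$$

Define $f^\flat:X^{**}\to\overline{\mathbb R}$ by
$$f^\flat(p)=\sup\big\{(1+s)f(u)-sf^{**}(z):\ s>0,\ z\in\operatorname{dom}(f^{**}),\ u\in X,\ p+sz=(1+s)u\big\},$$
with $\sup\emptyset=-\infty$. This is the lower bound at $p$ that convexity imposes on any convex extension of $f$ lying below $f^{**}$.

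**Lemma 3.2** *Let $e=(e_j)$ be a bounded sequence in $X$ and let $r\in\mathbb R$. The following are equivalent:*

*(a) $f^\flat\le r$ on $C(e)$;*

*(b) $f(x)=\sup_{x^*}\big\{\langle x^*,x\rangle-\max\{f^*(x^*),\sigma_e(x^*)-r\}\big\}$ for every $x\in X$;*

*(c) $f$ has a perturbation function $\phi$ on $X\times\mathbb R$ with $\phi(e_j,1/j)\le r$ for all $j$;*

*(d) there are a perturbation function $\phi$ of $f$ and a sequence $w_j\to0$ with $\limsup\phi(e_j,w_j)\le r$.*

**Proof.** $(a)\Rightarrow(b)$ Fix $x$ and let $t$ be the supremum in (b). Then $-\infty<t\le f(x)$, and we may assume that $t$ is finite. By the theorem of the alternative there is $\lambda\in[0,1]$ such that
$$(1-\lambda)f^*(x^*)+\lambda(\sigma_e(x^*)-r)\ge\langle x^*,x\rangle-t\quad\text{on }\operatorname{dom}(f^*).$$
By the sandwich theorem, this remains true with $\sigma_e$ replaced by some $p\in C(e)$.

Fix $x_0\in\operatorname{dom}(f)$ and $\theta\in(0,1)$, and put
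$$\alpha=\theta\lambda<1,\qquad u=\theta x+(1-\theta)x_0,\qquad t'=\theta t+(1-\theta)f(x_0).$$
Averaging the inequality for $p$ with $f^*(x^*)\ge\langle x^*,x_0\rangle-f(x_0)$, we get
$$(1-\alpha)f^*(x^*)+\alpha(\langle p,x^*\rangle-r)\ge\langle x^*,u\rangle-t'\quad\text{on }\operatorname{dom}(f^*).$$
Thus $z=(u-\alpha p)/(1-\alpha)$ satisfies $(1-\alpha)f^{**}(z)+\alpha r\le t'$.

If $\alpha=0$, this reads $f(u)\le t'$. If $\alpha>0$, we use $f^\flat(p)\le r$ with $s=(1-\alpha)/\alpha$ and again obtain
$$f(u)\le\alpha r+(1-\alpha)f^{**}(z)\le t'.$$
As $\theta\uparrow1$, lower semicontinuity gives $f(x)\le t$.

$(b)\Rightarrow(c)$ Put
$$\psi(x^*,y^*)=\max\Big\{f^*(x^*),\ \sup_j\big(\langle x^*,e_j\rangle+y^*/j\big)-r\Big\}$$
and
$$\phi(x,y)=\sup_{(x^*,y^*)\in X^*\times\mathbb R}\{\langle x^*,x\rangle+y^*y-\psi(x^*,y^*)\}.\tag{8}$$
The function $\phi$ is convex and lower semicontinuous, and it never takes the value $-\infty$. Clearly $\phi(e_j,1/j)\le r$. By (7) and (b), $\phi(\cdot,0)=f$.

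The implication $(c)\Rightarrow(d)$ is trivial.

$(d)\Rightarrow(a)$ Let $p\in C(e)$, and let $s,z,u$ be as in the definition of $f^\flat(p)$. Take $(x^*,y^*)\in\operatorname{dom}(\phi^*)$. The Young-Fenchel inequality at $(e_j,w_j)$ gives
$$\langle p,x^*\rangle-\phi^*(x^*,y^*)\le r.$$
Since $\phi^*(x^*,y^*)\ge f^*(x^*)$, we also have $\langle z,x^*\rangle-\phi^*(x^*,y^*)\le f^{**}(z)$. Hence
$$(1+s)\big(\langle x^*,u\rangle-\phi^*(x^*,y^*)\big)\le r+sf^{**}(z).$$
The supremum of the left-hand side over $(x^*,y^*)$ is $(1+s)\phi(u,0)=(1+s)f(u)$. $\square$

For $f$ bounded below, let $\mu(f)\in[0,+\infty]$ be the infimum of all $M\ge0$ such that
$$\sup_{p\in C(e)}f^\flat(p)\ \ge\ \inf f-M\limsup_j\|e_j-x\|\quad\text{for all bounded sequences }e\text{ and all }x\in X.\tag{9}$$
Thus (9) holds if and only if $\mu(f)\le M$.

**Lemma 3.3** *Let $a$ be a minimizer of $f$ and let $M\ge0$. If $\mu(f)\le M$, then every perturbation function of $f$ satisfies condition (b) of Lemma 3.1. If $\mu(f)>M$, then some perturbation function on $X\times\mathbb R$ violates it.*

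**Proof.** Suppose that (3) fails for some $\phi$, $e$, $(w_j)$ and $x$. After passing to a subsequence, there is $r\in\mathbb R$ with
$$\limsup\phi(e_j,w_j)\le r<f(a)-M\limsup\|e_j-x\|.$$
By Lemma 3.2, $f^\flat\le r$ on $C(e)$, so (9) fails.

Conversely, suppose that (9) fails for some $e$ and $x$. Choose a real $r$ strictly between its two sides. The function given by Lemma 3.2(c) violates (3). $\square$

We can now settle the case of norm convergence.

**Theorem 3.4** *Let $X$ be a Banach space, let $f:X\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, and let $a$ be a minimizer of $f$. The following are equivalent:*

*(a) $\mu(f)=0$;*

*(b) for every Banach space $Y$, every perturbation function of $f$ on $X\times Y$ has a strong certificate at $a$ satisfying (2);*

*(c) every perturbation function of $f$ on $X\times\mathbb R$ has a strong certificate at $a$.*

**Proof.** Apply Lemmas 3.1 and 3.3 with $M=0$. $\square$

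For weak* convergence the answer depends only on the domain of $f^{**}$.

**Theorem 3.5** *Let $X$ be a Banach space with property (E), let $f:X\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, and let $a$ be a minimizer of $f$. The following are equivalent:*

*(a) $X^{**}=X+\mathbb R_+\operatorname{dom}(f^{**})$;*

*(b) $\mu(f)<+\infty$ and, for every Banach space $Y$, every perturbation function of $f$ on $X\times Y$ has a certificate at $a$ satisfying (2) and $\limsup\|x_n^*\|\le\mu(f)$;*

*(c) every perturbation function of $f$ on $X\times\mathbb R$ has a certificate at $a$.*

*The bound $\mu(f)$ in (b) cannot be lowered, even for $Y=\mathbb R$.*

**Proof.** The set
$$D=\{z\in X^{**}:\|z-a\|\le1,\ f^{**}(z)\le f(a)+1\}$$
is convex and weak* compact, and $0\in\pi(D)$. If $z\in\operatorname{dom}(f^{**})$, then $a+t(z-a)\in D$ for small $t>0$. Therefore
$$\mathbb R_+\,\pi(\operatorname{dom}(f^{**}))=\bigcup_{m\ge1}m\,\pi(D),\tag{10}$$
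and (a) says that $\pi(D)$ is absorbing in $X^{**}/X$.

We first show, by the open mapping argument, that *if the norm closure of $\pi(D)$ is absorbing, then $\pi(D)$ contains a closed ball of some radius $\rho>0$ about $0$.* By Baire's theorem the closure contains such a ball of radius $2\rho$. Given $\|\xi_0\|\le\rho$, choose inductively $z_k\in D$ so that $\xi_k=2\xi_{k-1}-\pi z_k$ has norm at most $\rho$. Then $z=\sum_{k\ge1}2^{-k}z_k$ belongs to $D$ and $\pi z=\xi_0$.

$(a)\Rightarrow(b)$ Let $p\in X^{**}$ and $s>\|\pi p\|/\rho$. There is $z\in D$ with $\pi z=-\pi p/s$, that is, $p+sz\in X$. Since $f\ge f(a)$,
$$f^\flat(p)\ge(1+s)f(a)-s(f(a)+1)=f(a)-s.$$
Hence $f^\flat(p)\ge f(a)-\|\pi p\|/\rho$, and (6) gives $\mu(f)\le1/\rho$. Now (b) follows from Lemmas 3.1 and 3.3 with $M=\mu(f)$. The same lemmas with $M<\mu(f)$ prove the last sentence of the theorem.

The implication $(b)\Rightarrow(c)$ is trivial.

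$(c)\Rightarrow(a)$ Suppose that (a) fails.

*Step 1: a sequence $e$ with $f^\flat=-\infty$ on $C(e)$.* The closure of $\pi(D)$ is not absorbing. So there is $q\in X^{**}$ such that
$$d_m:=\inf\{\|q+mz-x\|:z\in D,\ x\in X\}>0\quad\text{for all integers }m\ge1.$$
Let $V_m$ be the bounded convex set of all $v^*\in B_{X^*}$ with
$$\langle q+mz,v^*\rangle\le-d_m/2\quad\text{for all }z\in D.\tag{11}$$
A finite dimensional subspace $L\subseteq X$ is weak* closed in $X^{**}$ and misses the weak* compact convex set $q+mD+(d_m/2)B_{X^{**}}$. Separating these two sets by a norm one element of $X^*$, we find a point of $V_m\cap L^\perp$. Thus $0$ is in the weak* closure of $V_m$. By (E), $V_m$ contains a weak* null sequence $(v_{m,i}^*)_i$.

By Goldstine's theorem there is a sequence $e=(e_j)$ in $X$ with $\|e_j\|\le\|q\|$ and $\langle v_{m,i}^*,e_j\rangle\to\langle q,v_{m,i}^*\rangle$ for all $m$ and $i$. Every $p\in C(e)$ then agrees with $q$ on all the $v_{m,i}^*$.

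If $p+mz\in X$ for some $p\in C(e)$ and $z\in D$, then $\langle p+mz,v_{m,i}^*\rangle\to0$ as $i\to\infty$. This contradicts (11). In view of (10),
$$p+sz\notin X\quad\text{for all }p\in C(e),\ s>0,\ z\in\operatorname{dom}(f^{**}).$$
So $f^\flat=-\infty$ on $x+C(e)$ for every $x\in X$.

*Step 2: the perturbation function.* Put
$$\psi(x^*,y^*)=f^*(x^*)+\exp\Big(\sup_j\big(\langle x^*,e_j\rangle+y^*/j\big)\Big)$$
and define $\phi$ by (8). The function $\psi$ is proper, convex and weak* lower semicontinuous. Hence $\phi$ is proper, convex and lower semicontinuous, and $\phi^*=\psi$. By (7),
$$\phi(x,0)=\sup_{x^*}\{\langle x^*,x\rangle-f^*(x^*)-\exp\sigma_e(x^*)\}\le f(x).$$

Fix $x\in X$, a real $t<f(x)$ and $N>0$. Apply Lemma 3.2(b) to the sequence $(x+e_j)$ with $r=t-N$. It gives $x^*$ such that
$$\langle x^*,x\rangle-f^*(x^*)>t\quad\text{and}\quad\sigma_e(x^*)<-N.$$
Thus $\phi(x,0)\ge t-\exp(-N)$. It follows that $\phi(\cdot,0)=f$.

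*Step 3: there is no certificate.* Let $(x^*,y^*)\in\partial_\varepsilon\phi(a,0)$, that is, $f(a)+\psi(x^*,y^*)\le\langle x^*,a\rangle+\varepsilon$. The Young-Fenchel inequality for $f$ gives
$$\varepsilon\ge\exp\sigma_e(x^*)\ge\exp(-\|q\|\,\|x^*\|).$$
In a certificate $(x_n^*)$ is bounded, while $\varepsilon_n\to0$ by (4). So $\phi$ has no certificate at $a$, and (c) fails. $\square$

**Remark 3.6** (i) Both theorems remain true for the condition in [4, Theorem 3.2]. That is, one may omit (2) and replace certificates by sequences $(x_n^*,y_n^*)\in\partial_{\varepsilon_n}\phi(a,0)$ with $\varepsilon_n\to0$ and $x_n^*\to0$ in the respective topology. Formula (4) and Step 3 of Lemma 3.1 convert either kind of sequence into the other.

(ii) Condition $(Q)$ requires the domain to be large, so compactness of the unperturbed problem does not help. If $f$ is the indicator function of a nonempty weakly compact convex set, then $\operatorname{dom}(f^{**})\subseteq X$, and $(Q)$ fails unless $X$ is reflexive. For instance, $\delta_{\{0\}}$ on $c_0$ has a perturbation function without any certificate.

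**Example 3.7** The two theorems describe different classes of functions. On $X=\ell^1$ let
$$f(x)=\sum_{k\ge1}(x_k)_+,\qquad\phi(x,y)=\sum_{k\ge1}x_k+\sum_{k\ge1}(-x_k-ky)_+\quad(y\in\mathbb R).$$
Then $a=0$ is a minimizer and $\phi$ is a perturbation function of $f$.

For $p\in X^{**}$ and $x\in X$, the choice $s=1$, $z=x-p$ gives $f^\flat(p)\ge-\|p-x\|$. Hence $\mu(f)\le1$. The unit vectors $b_j$ satisfy $\phi(-b_j,1/j)=-1$, so (3) fails for $M<1$. Thus $\mu(f)=1$. Every perturbation function of $f$ has a certificate at $0$, but this $\phi$ has no strong one.

## 4 Particular cases

We first give conditions that can be checked without the bidual and apply the main theorems to composite problems. We then show that the analogue of $(Q)$ for a feasible set governs the sequential Lagrange multiplier rule.

### 4.1 Sequential Pshenichnyi-Rockafellar conditions without reflexivity

**Proposition 4.1** *Let $a$ minimize the proper, convex and lower semicontinuous function $f$ on a Banach space $X$. Let $Z\subseteq X$ be a closed subspace such that $X/Z$ is reflexive.*

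*(a) If the restriction of $f$ to $a+Z$ is continuous at $a$, then $(Q)$ holds.*

*(b) If this restriction is Fréchet differentiable at $a$, then $\mu(f)=0$.*

**Proof.** Reflexivity of $X/Z$ means that $X^{**}=X+Z^{\perp\perp}$. Put $\beta(t)=\sup f(a+tB_Z)-f(a)$. By Goldstine's theorem in $Z$,
$$f^{**}(a+w)\le f(a)+\beta(\|w\|)\quad\text{for all }w\in Z^{\perp\perp}.$$
In case (a), $\beta(t)$ is finite for small $t>0$, and $(Q)$ follows.

In case (b) the derivative is zero, so $\beta(t)=o(t)$ as $t\downarrow0$. Write $p\in X^{**}$ as $p=x+w$ with $x\in X$ and $w\in Z^{\perp\perp}$. For large $s$, the choice $z=a-w/s$ gives
$$f^\flat(p)\ge f(a)-s\,\beta(\|w\|/s).$$
Letting $s\to\infty$, we get $f^\flat\ge f(a)$ on $X^{**}$. Hence $\mu(f)=0$. $\square$

For reflexive $X$ one may take $Z=\{0\}$, and Theorem 3.4 then yields the theorems of [4].

Condition $(Q)$ can also be verified without any continuity assumption. Suppose that $\dim X^{**}/X=1$, as in the James space. Let $S$ be bounded, closed, convex and symmetric, but not weakly compact. Its weak* closure contains points $\pm z\notin X$, so $\delta_S$ satisfies $(Q)$.

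Now let $A:X\to Y$ be linear and continuous, and let $h:X\to\overline{\mathbb R}$ and $g:Y\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous. We turn to

$$(P_A)\qquad\inf_{x\in X}\{h(x)+g(Ax)\}.$$

**Corollary 4.2** *Let $f=h+g\circ A$ be proper and bounded below. Assume that $X$ has property (E) and that $f$ satisfies $(Q)$. Then $a\in\operatorname{dom}(f)$ solves $(P_A)$ if and only if there exist $x_n\to a$, $z_n\to Aa$, $u_n^*\in\partial h(x_n)$ and $y_n^*\in\partial g(z_n)$ with*
$$u_n^*+A^*y_n^*\xrightarrow{\omega^*}0\quad\text{and}\quad\|y_n^*\|\,\|z_n-Ax_n\|\to0.$$
*If $\mu(f)=0$, the same holds in every Banach space $X$, with norm convergence.*

**Proof.** Take $\phi(x,y)=h(x)+g(Ax+y)$. The change of variables $z=Ax+y$ shows that $(x^*,y^*)\in\partial\phi(x,y)$ if and only if $x^*-A^*y^*\in\partial h(x)$ and $y^*\in\partial g(z)$. Necessity now follows from Theorems 3.5 and 3.4.

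For sufficiency, put $y_n=z_n-Ax_n$ and $x_n^*=u_n^*+A^*y_n^*$. Then pass to the lower limit in
$$f(x)\ge\phi(x_n,y_n)+\langle x_n^*,x-x_n\rangle-\langle y_n^*,y_n\rangle.\qquad\square$$

When $A$ is the identity and $g$ is the indicator function of a closed convex set, this is a sequential Pshenichnyi-Rockafellar lemma of the kind given in [10] and [4].

### 4.2 Feasible sets with sequential Lagrange multipliers

Our last problem is

$$(P_K)\qquad\inf_{g(x)\in-K}h(x).$$

Here $h:X\to\mathbb R$ is continuous and convex, $K$ is a closed convex cone in a Banach space $Y$, and $g:X\to Y$ is continuous and $K$-convex. Let $K^*$ be the cone of functionals that are nonnegative on $K$, and write $\lambda g=\langle\lambda,g(\cdot)\rangle$.

In reflexive spaces, sequential multiplier rules hold for every feasible set ([17], [4]; see [3] for nonconvex problems). The next theorem identifies the feasible sets for which this persists in separable spaces.

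**Theorem 4.3** *Let $S$ be a nonempty closed convex subset of a separable Banach space $X$, and let $\overline S$ be its weak\* closure in $X^{**}$. The following are equivalent:*

*(a) $X^{**}=X+\mathbb R_+\overline S$;*

*(b) for every problem $(P_K)$ with feasible set $S$, a point $a\in S$ is optimal if and only if there exist $x_n\to a$, $\lambda_n\in K^*$ and $x_n^*\in\partial h(x_n)+\partial(\lambda_ng)(x_n)$ with*
$$x_n^*\xrightarrow{\omega^*}0\quad\text{and}\quad\langle\lambda_n,g(x_n)\rangle\to0;$$

*(c) whenever $g:X\to\mathbb R$ is convex with Lipschitz derivative, $S=\{g\le0\}$, and $a$ minimizes a functional $u^*\in X^*$ on $S$, there exist $x_n\to a$ and $\lambda_n\ge0$ with $u^*+\lambda_ng'(x_n)\xrightarrow{\omega^*}0$.*

**Proof.** $(a)\Rightarrow(b)$ If the sequences exist, then for every $x\in S$
$$h(x)\ge(h+\lambda_ng)(x)\ge(h+\lambda_ng)(x_n)+\langle x_n^*,x-x_n\rangle\to h(a).$$

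Conversely, let $a$ be optimal and put $f=h+\delta_S$. The sum rule gives $f^{**}=h^{**}+\delta_{\overline S}$. By Goldstine's theorem, $h^{**}$ is finite on a ball of $X^{**}$ about $a$. So for $z\in\overline S$ we have $a+t(z-a)\in\operatorname{dom}(f^{**})$ when $t>0$ is small. Hence $f$ satisfies $(Q)$.

Apply Theorem 3.5 to $\phi(x,y)=h(x)+\delta_{-K}(g(x)-y)$, and put $\lambda_n=-y_n^*$. The inclusion $(x_n^*,y_n^*)\in\partial\phi(x_n,y_n)$ says that $(x_n,g(x_n)-y_n)$ minimizes
$$(x,k)\mapsto h(x)+(\lambda_ng)(x)-\langle x_n^*,x\rangle-\langle\lambda_n,k\rangle$$
on $X\times(-K)$. Therefore
$$\lambda_n\in K^*,\qquad\langle\lambda_n,g(x_n)-y_n\rangle=0,\qquad x_n^*\in\partial h(x_n)+\partial(\lambda_ng)(x_n).$$
By (2), $\langle\lambda_n,g(x_n)\rangle\to0$.

The implication $(b)\Rightarrow(c)$ is the case $K=\mathbb R_+$.

$(c)\Rightarrow(a)$ Suppose that $-q\notin X+\mathbb R_+\overline S$ for some $q\in X^{**}$. Choose a compact, convex and symmetric set $T\subseteq X$ with dense linear span. The set
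$$N=\{tq+\sqrt t\,v:\ 0\le t\le1,\ v\in T\}$$
is compact, and it is convex because the square root is concave. Thus $S'=\overline S+N$ is convex and weak* closed. By the choice of $q$, a point of $S'$ can lie in $X$ only if $t=0$. So $S'\cap X=S$.

Each point of $X\setminus S$ is strictly separated from $S'$ by an element of $X^*$. Since $X\setminus S$ is Lindelöf, there are $v_k^*\in X^*$ and $c_k\in\mathbb R$, $k\ge1$, such that $v_k^*\le c_k$ on $S'$ and
$$S=\{x\in X:\langle v_k^*,x\rangle\le c_k\text{ for all }k\}.$$
After rescaling we may assume that $\|v_k^*\|+|c_k|\le2^{-k}$. Put
$$g(x)=\sum_k\big(\langle v_k^*,x\rangle-c_k\big)_+^2.$$
Then $g$ is convex and $S=\{g\le0\}$. Its derivative $g'(x)=2\sum_k(\langle v_k^*,x\rangle-c_k)_+v_k^*$ is Lipschitz and satisfies
$$\langle z-x,g'(x)\rangle\le0\quad\text{for all }x\in X,\ z\in S'.\tag{12}$$

As (a) fails, $S\ne X$. By the Bishop-Phelps theorem, some $u^*\ne0$ attains its minimum on $S$ at a point $a$. Take the sequences given by (c). The functionals $w_n^*=\lambda_ng'(x_n)$ converge weak* to $-u^*$, so their norms are bounded by some $M$.

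For $v\in T$ and $0<t\le1$, use (12) with $x=x_n$ and $z=a+tq+\sqrt t\,v$. This gives
$$\sqrt t\,\langle w_n^*,v\rangle\le M\|x_n-a\|+tM\|q\|.$$
Let $n\to\infty$, divide by $\sqrt t$, and let $t\downarrow0$. We obtain $\langle u^*,v\rangle\ge0$ for all $v\in T$. Since $T$ is symmetric and has dense span, $u^*=0$, a contradiction. $\square$

**Remark 4.4** For a closed subspace $S$, condition (a) means that $X/S$ is reflexive. The condition holds for every $S$ with an interior point, such as the positive cone of $C[0,1]$. It fails for the positive cone of $c_0$, because $(-1,-1,\dots)\notin c_0+\ell^\infty_+$.

The implication $(a)\Rightarrow(b)$ uses only property (E). For spaces without (E), such as $\ell^\infty$, Theorem 3.4 still applies, but we do not claim that $(Q)$ characterizes the weak* case.
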